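\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\HL}{\mathcal{H}_{\mathcal{L}}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{tr}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\NRW}{\mathrm{NRW}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\operatorname{reg}}

\title{Minimax Optimal Rates for Maximum Risk Minimization\\ with Trees, Forests and Convex Classes}
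\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum risk minimization (MaxRM) fits one regression function to data from $K$ environments by minimizing the largest of their risks. Freni et al.\ (2025) apply it to the leaf values of random forests and prove consistency for a tree with a fixed partition. We determine the rate. With $T$ leaves and at least $m$ observations per environment, the excess maximum risk is $O(T/m+\sqrt{\log(2K)/m})$, provided that ties between empirical minimizers are broken lexicographically. The covariate distributions may differ arbitrarily between environments. The rate is minimax optimal for the mean squared error, the negative reward and the regret, whereas other empirical minimizers can have excess risk of order $\sqrt{T/m}$. The upper bound holds for bootstrap samples and for general convex classes, where it removes the complexity of the class from the square-root term of the known bounds. We also derive oracle inequalities for whole forests with data-dependent partitions, and the minimax rate under H\"older smoothness.
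\end{abstract}

\section{Introduction}

Suppose that a response $Y\in\R$ is to be predicted from covariates $X\in\R^p$, and that the data come from $K$ environments, each with its own joint distribution. To protect against the least favorable environment, one can solve
\begin{equation}\label{eq:maxrm}
\min_{f\in\F}\,\max_{e\in\Etr}\,R_e(f),
\end{equation}
where $\Etr$ is the set of training environments and $R_e$ is the risk in environment $e$. Depending on the risk, this problem is known as group distributionally robust optimization \citep{Sagawa}, maximin regression \citep{MB} or minimax regret optimization \citep{AZ}.

\citet{Freni} call \eqref{eq:maxrm} maximum risk minimization (MaxRM) and bring it to random forests. Their primary method, the post-hoc adjustment, grows each tree on a bootstrap sample and then refits its $T$ leaf values by solving the empirical version of \eqref{eq:maxrm}. Their consistency theorem (in their Section~4) states that the refitted values, and their maximum risk, converge to the population optimum. It concerns a single tree with a fixed partition, a fixed $K$ and non-vanishing environment proportions. No rate is stated, but the proof gives an excess risk of order $\sqrt{T/m}$, where $m$ is the smallest sample size. An ordinary regression tree on the same partition has excess risk of order $T/m$.

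The same gap appears in general bounds for \eqref{eq:maxrm}. For a class of complexity $D$, uniform convergence gives the order $\sqrt{(D+\log K)/m}$, up to logarithms \citep[e.g.,][]{DianaA}. The complexity also enters under the square root in multi-distribution learning with general losses \citep{ZhangMDL}. The sharpest bound we know for the squared loss and arbitrary convex classes is due to \citet[Theorem~4]{AZ}. They study reweightings of one distribution. When the weights are rescaled indicators of the environments, their bound on the excess maximum regret reads
\begin{equation}\label{eq:az}
\sqrt{\frac{\rho\,(D+\log K)}{m}}+\frac{D+\log K}{m},
\end{equation}
where $D$ is a log-covering number and $\rho$ is the optimal maximum regret. This is of order $D/m$ only when the environments nearly agree on the best predictor.

Other results use additional structure or a different benchmark. For linear regression, \citet{Mo} assume that the eigenvalues of all covariance matrices are bounded above and away from zero. \citet{Wang} and \citet{ZHI} aggregate environment-specific fits and evaluate all risks under one target covariate distribution. \citet{Sun} obtain fast rates under a Bernstein condition in multi-group learning, where the groups are subsets of one covariate space and each has its own comparator.

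In this work, we show that the complexity of the class can be removed from the square-root term. For a specific solution of the empirical MaxRM problem, and for all three risks used by \citet{Freni}, the excess maximum risk is at most a universal constant times
\begin{equation}\label{eq:new}
\sqrt{\frac{\rho\log (2K)}{m}}+\frac{D+\log (2K)}{m}
\end{equation}
(Theorem~\ref{thm:upper}). For trees, $D=2T$. With $K$ fixed and $T\asymp\sqrt m$, for example, the bound improves from $m^{-1/4}$ to $m^{-1/2}$. The solution in question minimizes the largest empirical risk, then the second largest, and so on. It has no tuning parameter, and it equals the post-hoc estimator whenever that estimator is unique. We prove that \eqref{eq:new} is optimal for trees jointly in $T$, $K$, $m$ and $\rho$ (Theorem~\ref{thm:lower}), and that it fails if ties are broken arbitrarily (Proposition~\ref{prop:ties}). We then compare whole forests with the best measurable predictor (Theorem~\ref{thm:forest} and Corollary~\ref{cor:holder}).

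The main difficulty is that the maximum risk need not be curved in the norm of any given environment, so the usual localization around the optimum does not apply. We instead leave out one environment at a time. Given the remaining data, the estimator is a least squares fit over one member of a \emph{nested} family of convex sets. The population fits over this family form a one-dimensional path, however large $K$ and $D$ are.

Several ingredients are known. Chaining along an ordered family is inexpensive, as shown for linear smoothers by \citet{Kneip}; see also \citet{KPY} and \citet{BY}. We combine this idea with local Rademacher complexities \citep{BBM}. Lexicographic minimax learning is studied by \citet{DianaB}, whose generalization bounds rest on uniform convergence. To our knowledge, the reduction to nested sets and the rate \eqref{eq:new} are new.

\subsection{Notation}
We write $P\phi$ for the integral of $\phi$ under $P$, and $\ell_f(x,y):=(y-f(x))^2$. Environment $e$ has joint distribution $P_e$, covariate distribution $P_e^X$ and regression function $f^e$. The norm of $L^2(P_e^X)$ is $\|\cdot\|_e$. For $q$ in the probability simplex $\Delta_K$, we set $\|\cdot\|_q^2:=\sum_e q_e\|\cdot\|_e^2$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

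\section{Maximum risk minimization over convex classes}

We work in the following setting. Bounds other than one reduce to it by rescaling.

\begin{setting}\label{set}
For each of the $K$ environments $e\in\Etr$, we observe $n_e$ i.i.d.\ draws from a distribution $P_e$ on $\R^p\times[-1,1]$. The $K$ samples are independent, and $m:=\min_e n_e$. The \emph{fitting sample} is either the observed data or a bootstrap sample of size $n:=\sum_e n_e$ from the pooled data. The empirical distribution of its part from environment $e$ is $\hat P_e$ (zero if that part is empty). The class $\F$ consists of measurable functions $\R^p\to[-1,1]$. It is nonempty, convex, and compact in the supremum norm.
\end{setting}

Nothing is assumed about the proportions $n_e/n$, the conditional noise variances, or the relation between the distributions $P_e^X$.

\subsection{Risks}
Let $L_e(f):=P_e\ell_f$. The mean squared error, the negative reward and the regret all have the form $R_e^r(f):=L_e(f)-c_e^r$, with
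\[
c_e^{\MSE}:=0,\qquad c_e^{\NRW}:=P_eY^2,\qquad c_e^{\Reg}:=\min_{g\in\F}L_e(g).
\]
Replacing $P_e$ by $\hat P_e$ defines $\hat L_e$, $\hat c_e^r$ and $\hat R_e^r$. We set $R^r:=\max_eR_e^r$, $\hat R^r:=\max_e\hat R_e^r$ and $v^r:=\min_{\F}R^r$. The \emph{risk level} is
\[
\rho^{\MSE}:=v^{\MSE},\qquad \rho^{\Reg}:=v^{\Reg},\qquad
\rho^{\NRW}:=\max\{v^{\NRW},0\}+\max_eP_eY^2 .
\]
It is at most $1$ if $0\in\F$.

Let $f_0^r$ be a minimizer of $R^r$ over $\F$. By convex duality (Lemma~\ref{lem:dual}), there is a least favorable mixture $q^r\in\Delta_K$ such that, for all $f\in\F$,
\begin{equation}\label{eq:growth}
\|f-f_0^r\|_{q^r}^2\le R^r(f)-v^r .
\end{equation}
This does not control $\|f-f_0^r\|_e$ in an environment whose weight $q_e^r$ is small or zero.

\subsection{Complexity of the class}
We measure the size of $\F$ by its local Rademacher averages.

\begin{assumption}[Effective dimension]\label{ass:dim}
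The number $D\ge1$ is such that, for all distributions $Q$ on $\R^p$, all $g\in\F$, all integers $N\ge m/2$ and all $u\ge\sqrt{D/m}$,
\[
\E\sup_{f\in\F:\ \|f-g\|_{L^2(Q)}\le u}\Bigl|\frac1N\sum_{i=1}^N\sigma_i(f-g)(X_i)\Bigr|\le u\sqrt{D/m},
\]
where the $X_i\sim Q$ and the uniform random signs $\sigma_i$ are independent.
\end{assumption}

By Lemma~\ref{lem:dim}, one may take $D=2d$ if $\F$ lies in a linear space of dimension $d$. One may always take $D=C(1+\log\mathcal N)$, where $\mathcal N$ is the covering number of $\F$ at radius $1/m$ in the supremum norm. The latter is the notion of complexity in \eqref{eq:az}.

For a partition $\Lc=\{\mathcal X_1,\dots,\mathcal X_T\}$ of $\R^p$, the trees $h_\theta:=\sum_t\theta_t\mathbf 1_{\mathcal X_t}$ with $\theta\in[-1,1]^T$ form a class $\HL$ with $D=2T$.

\section{Assigning leaf values lexicographically}

The empirical MaxRM problem can have many solutions. \citet[Section~3.1]{Freni} point this out and let the initialization of the solver select one. We make the selection explicit. For vectors $z,z'$ of equal length, write $z\preceq z'$ if the decreasing rearrangement of $z$ is lexicographically at most that of $z'$.

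\begin{definition}[Leximax estimator]
A function $\hat f^r\in\F$ is a \emph{leximax estimator} if $(\hat R_e^r(\hat f^r))_{e}\preceq(\hat R_e^r(f))_{e}$ for all $f\in\F$. We always consider a measurable choice.
\end{definition}

Let $\Sigma_k(z)$ be the sum of the $k$ largest entries of $z$. Starting from $\F_0:=\F$, set
\[
\F_k:=\operatorname*{arg\,min}_{f\in\F_{k-1}}\Sigma_k\bigl((\hat R_e^r(f))_e\bigr),\qquad k=1,\dots,K .
\]
Each step is a convex problem on a compact set, and $\F_K$ is the set of leximax estimators \citep[cf.][]{OS}. For $\F=\HL$, the set $\F_1$ consists of the post-hoc adjustment estimators. The restriction to $\theta\in[-1,1]^T$ is immaterial here. On a leaf that contains an observation, clipping a value outside $[-1,1]$ lowers one empirical risk and raises none, and empty leaves can be given the value zero.

The reason for this choice is the following property. We call a family of nonempty compact convex subsets of $\F$ a \emph{chain} if it is totally ordered by inclusion.

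\begin{lemma}[Leaving out one environment]\label{lem:loo}
For all $e\in\Etr$, there is a chain $\mathfrak C_e$, determined by $(\hat P_{e'})_{e'\ne e}$ alone, such that every leximax estimator minimizes $\hat L_e$ over some member of $\mathfrak C_e$.
\end{lemma}

The proof is given in Appendix~\ref{app:loo}.

\section{Optimal rates for leaf value assignment}

\subsection{Upper bound}
The member of the chain in Lemma~\ref{lem:loo} depends on all the data. We therefore need a bound for least squares that is uniform over a chain. Consider a single distribution $P$ on $\R^p\times[-1,1]$. Call $\hat P$ \emph{admissible} if it is the empirical distribution either of an i.i.d.\ sample of fixed size at least $m$ from $P$, or of a fixed number, at least $m/2$, of draws with replacement from such a sample.

\begin{proposition}[Least squares over a chain]\label{prop:chain}
Let Assumption~\ref{ass:dim} hold, let $\hat P$ be admissible, and let $\mathfrak C$ be a deterministic chain. Let $g_0$ minimize $P\ell_f$ over $f\in\F$, and set $\reg(f):=P(\ell_f-\ell_{g_0})$. For all $\eta\in(0,1]$ and $s\ge1$, with probability at least $1-e^{-s}$, every minimizer $f$ of $\hat P\ell_f$ over any member of $\mathfrak C$ satisfies
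\[
\bigl|(\hat P-P)(\ell_f-\ell_{g_0})\bigr|\le\eta\reg(f)+C\,\frac{D+s/\eta}{m}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:chain}. The standard bound, which is uniform over all of $\F$, has $(D+s)/\eta$ in place of $D+s/\eta$. This difference leads to our main result.

\begin{theorem}[Rate of the leximax estimator]\label{thm:upper}
In Setting~\ref{set}, let Assumption~\ref{ass:dim} hold. Let $r\in\{\MSE,\NRW,\Reg\}$ and $\delta\in(0,1)$, and define
\[
\lambda:=\log(8K/\delta),\qquad \varepsilon:=\sqrt{\frac{\rho^r\lambda}{m}}+\frac{D+\lambda}{m}.
\]
With probability at least $1-\delta$, a leximax estimator $\hat f^r$ satisfies
\begin{enumerate}
\item $R^r(\hat f^r)-\min_{f\in\F}R^r(f)\le C\varepsilon$;
\item $\|\hat f^r-f_0^r\|_{q^r}^2\le C\varepsilon$;
\item $\max_{e\in\Etr}|\hat R_e^r(\hat f^r)-R_e^r(\hat f^r)|\le C\varepsilon$.
\end{enumerate}
The same bounds hold in expectation with $\lambda$ replaced by $\log(2K)$.
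\end{theorem}

The proof is given in Appendix~\ref{app:upper}. For trees, (i) bounds the excess risk by $C(T/m+\sqrt{\log(2K)/m})$ in expectation. Part~(ii) concerns the leaf values. Its left-hand side equals $\sum_t\pi_t(\hat\theta_t-\theta_{0,t})^2$, where $\pi_t:=\sum_eq_e^rP_e^X(\mathcal X_t)$. If all $\pi_t$ are positive, the population minimizer $\theta_0$ is thus unique and $\|\hat\theta-\theta_0\|_2^2\le C\varepsilon/\min_t\pi_t$. Part~(iii) says that the training risk is accurate in every environment, including those that do not attain the maximum.

\subsection{Lower bounds}
Neither term of the rate can be improved, even without covariate shift.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\F=\HL$ for a partition with $T\ge4$ nonempty leaves. Let $K\ge3$, let $n_e=m$ for all $e$, and let $\max\{T,\log K\}/m\le\rho\le1$. For each $r\in\{\MSE,\NRW,\Reg\}$ and each estimator $\tilde f$, not necessarily a tree, there are distributions $(P_e)_e$ as in Setting~\ref{set}, with a common covariate distribution $P^X$ and with $\rho^r\le\rho$, such that
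\[
\E R^r(\tilde f)-v^r\ \ge\ \E\|\tilde f-f_0^r\|_{L^2(P^X)}^2\ \ge\ c\Bigl(\frac Tm+\sqrt{\frac{\rho\log K}{m}}\Bigr).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. In this range, $(\log K)/m\le\sqrt{\rho(\log K)/m}$. Parts (i) and (ii) of Theorem~\ref{thm:upper} are therefore minimax optimal up to universal constants.

The rate does not extend to all empirical minimizers.

\begin{proposition}[Ties must be broken with care]\label{prop:ties}
Let $\F=\HL$ with $T\ge2$ nonempty leaves, let $K=2$ and $n_1=n_2=m\ge T$, and fit on the observed data. There are $P_1,P_2$ such that
\[
\E\max_{f\in\arg\min\hat R^{\MSE}}R^{\MSE}(f)-v^{\MSE}\ \ge\ \frac1{16}\sqrt{\frac{T-1}{m}}-\frac1{4m}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:ties}. The order $\sqrt{T/m}$ implicit in \citet{Freni} is thus sharp for the worst minimizer.

\section{Convergence of MaxRM random forests}

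We now let the partitions depend on the data and compare the forest with the best of all measurable predictors. Let $\bar R^r$, $\bar v^r$, $\bar\rho^r$, $\bar f^r$ and $\bar q^r$ be defined like $R^r$, $v^r$, $\rho^r$, $f_0^r$ and $q^r$, with $\F$ replaced by the class of all measurable functions $\R^p\to[-1,1]$. For $q\in\Delta_K$, let $f_q$ be the regression function of the mixture $\sum_eq_eP_e$. The approximation error of a partition is
\[
A(\Lc):=\sup_{q\in\Delta_K}\,\min_{h\in\HL}\|h-f_q\|_q^2 .
\]

\begin{theorem}[Oracle inequalities for forests]\label{thm:forest}
Let $r\in\{\MSE,\NRW,\Reg\}$. For $b=1,\dots,B$, let $\Lc_b$ be a random partition with at most $T$ leaves, and let $\hat h_b$ minimize $\hat R^r$ over $\F=\mathcal H_{\Lc_b}$ on a fitting sample as in Setting~\ref{set}. Define $\hat F:=B^{-1}\sum_b\hat h_b$ and $\bar A:=B^{-1}\sum_b\E A(\Lc_b)$.
\begin{enumerate}
\item If each $\Lc_b$ is independent of its fitting sample and each $\hat h_b$ is leximax, then
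\[
\E\bar R^r(\hat F)-\bar v^r\le C\Bigl(\bar A+\frac{T+\log(2K)}{m}+\sqrt{\frac{\bar\rho^r\log(2K)}{m}}\Bigr).
\]
\item Suppose that $P_e^X\le\kappa P_{e'}^X$ for all $e,e'\in\Etr$. Let each $\Lc_b$ be built by recursive splits of the form $x_j\le z$, which may depend on the data in any way. Then, for any choice of the minimizers $\hat h_b$,
\[
\E\bar R^r(\hat F)-\bar v^r\le C\Bigl(\bar A+\kappa\,\frac{T\log(2pm)+\log(2K)}{m}+\sqrt{\frac{\bar\rho^r\log(2K)}{m}}\Bigr).
\]
\end{enumerate}
In both cases the right-hand side also bounds $\E\|\hat F-\bar f^r\|_{\bar q^r}^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:forest}. Part~(i) covers any splitting rule that is run on a separate portion of the data, as in honest forests \citep{WA}. Part~(ii) covers trees whose partition and leaf values come from the same bootstrap sample, as in \citet{Freni}. Its overlap condition permits ordinary localization over all trees; see \citet{Xu} for arguments of this kind with one environment.

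\begin{corollary}[Minimax rate under H\"older smoothness]\label{cor:holder}
Let $\beta\in(0,1]$, $3\le K\le e^m$ and $n_e=m$ for all $e$. Consider all $(P_e)_e$ on $[0,1]^p\times[-1,1]$ such that every $f_q$ has a version with $|f_q(x)-f_q(x')|\le2\|x-x'\|_\infty^\beta$. For each $r\in\{\MSE,\NRW,\Reg\}$, with constants depending only on $p$,
\[
\inf_{\tilde f}\,\sup_{(P_e)_e}\bigl\{\E\bar R^r(\tilde f)-\bar v^r\bigr\}\asymp m^{-2\beta/(2\beta+p)}+\sqrt{\frac{\log K}{m}} .
\]
The rate is attained by leximax trees on a regular grid and by bagged forests of such trees.
\end{corollary}

The proof is given in Appendix~\ref{app:holder}. Without covariate shift, $f_q=\sum_eq_ef^e$, so the condition only asks that each $f^e$ be H\"older continuous. For fixed $K$ and $p\ge2$, the rate is that of ordinary nonparametric regression. An estimation error of $\sqrt{T/m}$ would give only $m^{-2\beta/(4\beta+p)}$.

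\section{Summary and future work}

We have determined the minimax rate for assigning leaf values under the MaxRM objective and shown that a lexicographic solution of the post-hoc problem attains it. The error has two separate parts: the usual cost $T/m$ of fitting a tree, and the cost $\sqrt{\rho(\log K)/m}$ of comparing $K$ risks. The upper bound separates in the same way for general convex classes.

Some questions remain open. We assume bounded responses and exact optimization. When a partition is grown on its own fitting sample, our bound needs overlap and loses a logarithmic factor. Finally, we do not bound $A(\Lc)$ for greedy splitting rules. Since $A(\Lc)$ involves all mixtures of the environments, rules that look beyond the pooled sample may be needed to make it small.

\appendix
\section{Proofs}

We drop the superscript $r$. When a single distribution $P$ is considered, $\|\cdot\|$ is the norm of $L^2(P^X)$, $L(f):=P\ell_f$, $\hat L(f):=\hat P\ell_f$, and
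\[
Z(f,g):=(\hat P-P)(\ell_f-\ell_g).
\]
For functions with values in $[-1,1]$, we have $0\le\ell_f\le4$ and $|\ell_f-\ell_g|\le4|f-g|$. If $f_\C$ minimizes $L$ over a convex set $\C$, first-order optimality gives
\begin{equation}\label{eq:proj}
\|f-f_\C\|^2\le L(f)-L(f_\C)\qquad\text{for all }f\in\C .
\end{equation}

\subsection{Additional results}
The three lemmas in this section use standard arguments. For Bernstein's inequality, the associated maximal inequality and the contraction principle, see \citet{BLM}.

\begin{lemma}[Least favorable mixture]\label{lem:dual}
Let $\mathcal G$ be $\F$ or the class of all measurable functions $\R^p\to[-1,1]$. Let $R_e=L_e-c_e$ for arbitrary constants $c_e$. Then $R=\max_eR_e$ attains its minimum $v$ over $\mathcal G$, and there is $q\in\Delta_K$ with $\min_{\mathcal G}\sum_eq_eR_e=v$. Every minimizer $f_0$ of $R$ satisfies $\|f-f_0\|_q^2\le R(f)-v$ for all $f\in\mathcal G$.
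\end{lemma}

\begin{proof}
In $L^2(\sum_eP_e^X)$, the set $\mathcal G$ is weakly compact and $R$ is convex and continuous, so the minimum is attained. The set of $z\in\R^K$ that dominate $(R_e(f))_e$ coordinatewise for some $f\in\mathcal G$ is convex and disjoint from $(-\infty,v)^K$. A separating hyperplane has a normal $q\in\Delta_K$, and then $\sum_eq_eR_e\ge v$ on $\mathcal G$. Since $\sum_eq_eR_e(f_0)\le v$, the function $f_0$ minimizes $\sum_eq_eR_e$, with value $v$. Now apply \eqref{eq:proj} to $\sum_eq_eP_e$.
\end{proof}

\begin{lemma}[Bounds on the effective dimension]\label{lem:dim}
Assumption~\ref{ass:dim} holds with $D=2d$ if $\F$ lies in a linear space of dimension $d\ge1$. It always holds with $D=C(1+\log\mathcal N)$.
\end{lemma}

\begin{proof}
For the first claim, expand $f-g$ in an $L^2(Q)$-orthonormal basis of the span of $\F$. The Cauchy--Schwarz and Jensen inequalities bound the expectation by $u\sqrt{d/N}$.

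For the second, let $H:=1+\log\mathcal N$. Cover the set in the supremum by at most $\mathcal N$ balls of supremum radius $2/m$ with centers in that set. Bernstein's maximal inequality bounds the expectation by $2/m+C(u\sqrt{H/m}+H/m)$. For $u\ge\sqrt{H/m}$, this is at most $Cu\sqrt{H/m}$.
\end{proof}

\begin{lemma}[Concentration with and without resampling]\label{lem:conc}
Let $\hat P$ be admissible and $s\ge1$. There is a universal $C_0$ such that each of the following holds with probability at least $1-e^{-s}$.
\begin{enumerate}
\item For a fixed $\phi$ with $|\phi|\le4$, we have $|(\hat P-P)\phi|\le C_0(\sqrt{sP\phi^2/m}+s/m)$.
\item Under Assumption~\ref{ass:dim}, for fixed $g\in\F$ and $u\ge w:=\sqrt{(D+s)/m}$, all $f\in\F$ with $\|f-g\|\le u$ satisfy $|Z(f,g)|\le C_0uw$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain failure probability $Ce^{-s}$, since $s$ can be increased by a constant in each concentration inequality at the expense of $C_0$. Let $P'$ be the empirical distribution of the i.i.d.\ sample.

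(i) For $\hat P=P'$ this is Bernstein's inequality. Applied to $\phi^2$, that inequality gives $P'\phi^2\le2P\phi^2+Cs/m$. For a resample, we apply it once more to $(\hat P-P')\phi$, conditionally on the sample.

(ii) We use Talagrand's inequality in the form of \citet[Theorem~2.1]{BBM}. Let $Q_N$ be the empirical distribution of $N$ i.i.d.\ draws $W_i$ from $Q$, and let all $\phi\in\Phi$ satisfy $|\phi|\le4$ and $Q\phi^2\le a^2$. Then, with probability at least $1-2e^{-s}$,
\[
\sup_{\Phi}|(Q_N-Q)\phi|\le C\Bigl(\E\sup_\Phi\Bigl|\frac1N\sum_i\sigma_i\phi(W_i)\Bigr|+a\sqrt{\frac sN}+\frac sN\Bigr).
\]
At each point, $\ell_f-\ell_g$ and $(f-g)^2$ are $4$-Lipschitz functions of $f-g$ that vanish at zero. Let $\Phi$ be either of these families, with $f\in\F$ ranging over $Q(f-g)^2\le u^2$, and let $N\ge m/2$. By contraction, Assumption~\ref{ass:dim} and $u\ge w$, the right-hand side is at most $Cuw$.

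Taking $Q=P$ proves the claim for $\hat P=P'$. It also shows that $P'(f-g)^2\le u^2+Cuw\le Cu^2$ whenever $\|f-g\|\le u$. For a resample, we condition on the sample and apply the same bound with $Q=P'$ and radius $Cu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}\label{app:loo}
For $K=1$, take $\mathfrak C_e=\{\F\}$. Otherwise, let $z(f):=(\hat R_{e'}(f))_{e'\ne e}$ and $\C^\circ(g):=\{f\in\F:z(f)\preceq z(g)\}$. Let $\mathfrak C_e$ consist of the closures of the sets $\C^\circ(g)$, $g\in\F$. These closures are nonempty and compact. They are nested because $\preceq$ is a total preorder. They do not depend on $\hat P_e$, because each $\hat R_{e'}$, including its offset, is determined by $\hat P_{e'}$.

\paragraph{Convexity.} Let $S(f):=(\Sigma_k(z(f)))_{k=1}^{K-1}$. Each coordinate of $S$ is convex, and $z(f)\preceq z(g)$ if and only if $S(f)\le_{\rm lex}S(g)$. The lexicographic order extends the coordinatewise order and is preserved by sums and positive multiples. Hence, for $f,f'\in\C^\circ(g)$ and $\alpha\in(0,1)$,
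\[
S(\alpha f+(1-\alpha)f')\le_{\rm lex}\alpha S(f)+(1-\alpha)S(f')\le_{\rm lex}S(g).
\]
So $\C^\circ(g)$ is convex, and so is its closure.

\paragraph{Optimality.} A vector strictly precedes another under $\preceq$ exactly when the largest number that occurs in them with different multiplicities occurs more often in the second. Appending the same entry to two vectors therefore preserves their order, and lowering an entry makes a vector strictly smaller. Let $\hat f$ be leximax. If some $f\in\C^\circ(\hat f)$ had $\hat L_e(f)<\hat L_e(\hat f)$, then
\[
(z(f),\hat R_e(f))\prec(z(f),\hat R_e(\hat f))\preceq(z(\hat f),\hat R_e(\hat f)),
\]
which is a contradiction. Thus $\hat f$ minimizes $\hat L_e$ over $\C^\circ(\hat f)$ and, by continuity, over its closure. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}
We may add $\F$ to the chain. For each $\C\in\mathfrak C$, fix a minimizer $f_\C$ of $L$ over $\C$, with $f_\F=g_0$. In parts (i) and (ii) we prove the following claim, with a universal $C_1\ge1$. For all $s\ge1$ and $\tau\ge s/m$, with probability at least $1-2e^{-s}$, every minimizer $f$ of $\hat L$ over a member of $\mathfrak C$ with $\reg(f)\le\tau$ satisfies
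\begin{equation}\label{eq:level}
|Z(f,g_0)|\le C_1\bigl(\sqrt{\tau s/m}+D/m\bigr).
\end{equation}
Part (iii) removes the restriction on $\reg(f)$.

\paragraph{(i) Chaining along the population path.}
Let $\Gamma:=\{f_\C:\C\in\mathfrak C,\ \reg(f_\C)\le\tau\}$. If $\C\subseteq\C'$, then $f_\C\in\C'$. So \eqref{eq:proj} gives
\begin{equation}\label{eq:path}
\|g-g'\|^2\le|\reg(g)-\reg(g')|\qquad\text{for all }g,g'\in\Gamma .
\end{equation}
Let $J:=\lfloor\log_2(\tau m/s)\rfloor$. Then $\tau2^{-J}<2s/m$, and
\begin{equation}\label{eq:scale}
s/m\le2^{-j/2}\sqrt{\tau s/m}\qquad\text{for }0\le j\le J .
\end{equation}
For $0\le j\le J$, divide $[0,\tau]$ into its $2^j$ dyadic intervals. For each interval that meets $\reg(\Gamma)$, choose one representative in $\Gamma$ whose regret lies in it, taking $g_0$ for $j=0$. For $g\in\Gamma$, let $\pi_jg$ be the representative of the level-$j$ interval containing $\reg(g)$.

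For $j\ge1$ there are at most $2^j$ pairs $(\pi_jg,\pi_{j-1}g)$. By \eqref{eq:path}, each has squared distance at most $2^{1-j}\tau$. Apply Lemma~\ref{lem:conc}(i) to each pair with $s+2j\le3js$ in place of $s$. The total failure probability is at most $\sum_{j\ge1}2^je^{-s-2j}\le e^{-s}$. Using \eqref{eq:scale}, we obtain, for all $g\in\Gamma$,
\begin{equation}\label{eq:links}
|Z(\pi_Jg,g_0)|\le C\sum_{j=1}^J\Bigl(\sqrt{\frac{2^{-j}\tau js}{m}}+\frac{js}{m}\Bigr)
\le C\sqrt{\frac{\tau s}{m}}\sum_{j\ge1}j2^{-j/2}\le C\sqrt{\frac{\tau s}{m}} .
\end{equation}

\paragraph{(ii) Empirical minimizers stay near the path.}
Let $w:=\sqrt{(D+s+J)/m}$ and $u:=(4C_0+2)w$. Apply Lemma~\ref{lem:conc}(ii) at each level-$J$ representative $g$, with radius $2u$ and with $s+J$ in place of $s$. With failure probability at most $2^Je^{-s-J}\le e^{-s}$, for all these $g$,
\begin{equation}\label{eq:ball}
|Z(f,g)|\le2C_0uw\qquad\text{whenever }f\in\F,\ \|f-g\|\le2u .
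\end{equation}
Let $f$ minimize $\hat L$ over $\C\in\mathfrak C$, with $\reg(f)\le\tau$. Then $f_\C\in\Gamma$, and $g:=\pi_Jf_\C$ satisfies $\|f_\C-g\|\le\sqrt{2s/m}\le u$.

Suppose that $\|f-f_\C\|>u$. Let $f'\in\C$ be the point on the segment from $f_\C$ to $f$ with $\|f'-f_\C\|=u$. Convexity gives $\hat L(f')\le\hat L(f_\C)$, while \eqref{eq:proj} gives $L(f')-L(f_\C)\ge u^2$. Hence $|Z(f',f_\C)|\ge u^2$. But \eqref{eq:ball} applies to both $f'$ and $f_\C$, so $|Z(f',f_\C)|\le4C_0uw<u^2$. This is a contradiction.

Therefore $\|f-g\|\le2u$, and \eqref{eq:ball} gives $|Z(f,g)|\le C(D+s+J)/m$. By \eqref{eq:scale},
\[
(s+J)/m\le(1+J)2^{-J/2}\sqrt{\tau s/m}\le2\sqrt{\tau s/m}.
\]
Together with \eqref{eq:links}, this proves \eqref{eq:level}.

\paragraph{(iii) Peeling.}
Let $\tau_0:=4C_1^2s/(\eta^2m)$. For each integer $k\ge0$, apply the claim with $(2^k\tau_0,s+k)$ in place of $(\tau,s)$. This is allowed because $s+k\le2^ks$. The total failure probability is at most $4e^{-s}$. Given an empirical minimizer $f$, take the smallest $k$ with $\reg(f)\le2^k\tau_0$. Then $2^k\le1+2\reg(f)/\tau_0$, and
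\[
|Z(f,g_0)|\le C_1\Bigl(2^k\sqrt{\frac{\tau_0s}{m}}+\frac Dm\Bigr)\le\eta\reg(f)+\frac{2C_1^2s}{\eta m}+\frac{C_1D}{m}.
\]
Replacing $s$ by $s+\log4\le3s$ gives the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
All quantities to be bounded are at most a universal constant, so we may assume $m\ge8\lambda$.

\paragraph{Reduction to independent admissible samples.}
Under the bootstrap, the number of draws from environment $e$ is binomial with mean $n_e$ and is independent of the observed values. By the Chernoff bound, all $K$ numbers are at least $m/2$, except with probability $Ke^{-m/8}\le\delta/8$. We condition on these numbers. The $\hat P_e$ are then independent and admissible, as they are without resampling.

\paragraph{Deviation in one environment.}
Set $\eta:=\min\{1/2,\sqrt{\lambda/(m\rho)}\}$, with $\eta=1/2$ if $\rho=0$. Then
\[
\eta\rho+(D+\lambda/\eta)/m\le C\varepsilon .
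\]
Fix $e$, let $g_e$ minimize $L_e$ over $\F$, and write $\reg_e$ and $Z_e$ for the quantities belonging to $P_e$. Conditionally on the other environments, the chain $\mathfrak C_e\cup\{\F\}$ from Lemma~\ref{lem:loo} is deterministic. Apply Proposition~\ref{prop:chain} with $s=\lambda$ to this chain, and also to the chain whose only member is $\{f_0\}$. With probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:one}
|Z_e(f,g_e)|\le\eta\reg_e(f)+C\varepsilon\qquad\text{for }f\in\{\hat f,f_0,\hat g_e\},
\end{equation}
where $\hat g_e$ minimizes $\hat L_e$ over $\F$.

Next we show that, with an additional failure probability of at most $e^{-\lambda}$,
\begin{equation}\label{eq:anchor}
|\hat R_e(g_e)-R_e(g_e)|\le C\varepsilon .
\end{equation}
For the regret, $R_e(g_e)=0$, and \eqref{eq:one} gives
\[
0\le\hat R_e(g_e)=-\reg_e(\hat g_e)-Z_e(\hat g_e,g_e)\le C\varepsilon .
\]
For the other two risks, the definition of $\rho$ gives $L_e(f)\le R(f)-v+\rho$ for all $f\in\F$. In particular, $L_e(g_e)\le L_e(f_0)\le\rho$. The function $\phi=\ell_{g_e}$ for the MSE, or $\phi=\ell_{g_e}-y^2$ for the negative reward, thus has $P_e\phi^2\le10\rho$. Lemma~\ref{lem:conc}(i) yields \eqref{eq:anchor}.

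For all three risks we have $\reg_e(f)\le R(f)-v+\rho$, and
\[
\hat R_e(f)-R_e(f)=Z_e(f,g_e)+\hat R_e(g_e)-R_e(g_e).
\]
A union bound over $e$ now shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:all}
\max_e|\hat R_e(f)-R_e(f)|\le\tfrac12\bigl(R(f)-v\bigr)+C\varepsilon\qquad\text{for }f\in\{\hat f,f_0\}.
\end{equation}

\paragraph{Conclusion.}
Since $\hat R(\hat f)\le\hat R(f_0)\le v+C\varepsilon$, inequality \eqref{eq:all} gives
$R(\hat f)-v\le\frac12(R(\hat f)-v)+C\varepsilon$. This proves (i). Then (ii) follows from \eqref{eq:growth}, and (iii) from \eqref{eq:all}. The estimator does not depend on $\delta$, so integrating the tail bounds gives the bounds in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the methods of Assouad and Le Cam \citep[see][]{Tsy} on a family in which the three risks agree up to additive constants. Below, $|\cdot|$ is the Euclidean norm.

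Fix points $x_0,\dots,x_d$ in distinct leaves. For $\mu\in[-1/2,1/2]^d$, define $Q_\mu$ as follows. With probability $1-\rho$, $(X,Y)=(x_0,0)$. For each $j\ge1$, with probability $\rho/d$, $X=x_j$ and $Y\in\{-1,1\}$ has mean $\mu_j$. Then
\begin{equation}\label{eq:chi}
\chi^2(Q_{\mu'},Q_\mu)=\frac\rho d\sum_j\frac{(\mu_j'-\mu_j)^2}{1-\mu_j^2}\le\frac{4\rho}{3d}|\mu'-\mu|^2 .
\end{equation}
Let $P_e=Q_{\mu_e}$, where all $\mu_e$ have the same norm. Comparison with the zero function shows that $\rho^r\le\rho$. For any function $f$, with $\theta:=(f(x_j))_{j=1}^d$, each of the three risks equals
\[
(1-\rho)f(x_0)^2+\frac\rho d|\theta-\mu_e|^2
\]
plus a constant that depends on neither $e$ nor $f$.

In all our instances, two of the $\mu_e$ are the endpoints of a diameter of a ball containing all the $\mu_e$. If this ball has center $\theta^*$ and radius $\varrho$, the parallelogram law gives $\max_e|\theta-\mu_e|^2\ge|\theta-\theta^*|^2+\varrho^2$, with equality at $\theta^*$. Hence $f_0$ takes the values $(0,\theta^*)$ almost surely, and
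\begin{equation}\label{eq:red}
R(f)-v\ge\|f-f_0\|^2_{L^2(P^X)}\ge\frac\rho d|\theta-\theta^*|^2 .
\end{equation}

We also use the two-point bound. If two laws of the data are within total variation $1/2$ and have targets $t$ and $t'$, then the mean squared error of any estimator, averaged over the two laws, is at least $|t-t'|^2/8$. This follows by integrating $|\theta-t|^2+|\theta-t'|^2\ge|t-t'|^2/2$ against the minimum of the two laws. It suffices to prove the two terms of the theorem separately.

\paragraph{(i) The term $T/m$.}
Let $d=T-1$ and $\alpha:=\sqrt{d/(16m\rho)}\le1/4$. For $\omega\in\{-1,1\}^d$, give the first environment the mean vector $\alpha\omega$, and all others $\alpha(1,\dots,1)$. Then $\theta_j^*=\alpha(\omega_j+1)/2$. By \eqref{eq:chi}, flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $16m\rho\alpha^2/(3d)=1/3$. By Pinsker's inequality, the total variation is below $1/2$. Applying the two-point bound in each coordinate, the average over $\omega$ of $\E|\theta-\theta^*|^2$ is at least $d\alpha^2/8$. By \eqref{eq:red}, we obtain the lower bound $\rho\alpha^2/8=d/(128m)$.

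\paragraph{(ii) The term $\sqrt{\rho(\log K)/m}$.}
Let $d=3$, $k:=\lfloor(K-1)/2\rfloor$ and $\gamma:=\sqrt{\log(1+k/4)/(4m\rho)}\le1/2$. Define the unit vectors
\[
a:=(1,0,0),\qquad b_\pm:=\bigl(0,\sqrt{1-\gamma/4},\pm\sqrt\gamma/2\bigr),\qquad b'_\pm:=-\gamma a+\sqrt{1-\gamma^2}\,b_\pm .
\]
In the reference configuration, $k$ environments have mean vector $b_+/2$, another $k$ have $b_-/2$, and the remaining one or two have $a/2$. For $\omega\in\{+,-\}$, choose uniformly one of the $k$ environments with mean $b_\omega/2$ and change its mean to $b'_\omega/2$. Let $M_\omega$ be the resulting mixture law of the data, and let $M_0$ be the reference law.

For $b\in\{b_+,b_-\}$ we have $\langle b,b_\omega\rangle\ge1-\gamma/2$, so
\[
\langle b-a,b-b'_\omega\rangle=1-\gamma-\sqrt{1-\gamma^2}\,\langle b,b_\omega\rangle\le\gamma^2-\gamma/2\le0 .
\]
Thus all mean vectors lie in the ball with diameter $[a/2,b'_\omega/2]$. Its center $\theta^*_\omega=(a+b'_\omega)/4$ does not depend on which environment was changed, and
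\[
|\theta^*_+-\theta^*_-|^2=(1-\gamma^2)\gamma/16\ge3\gamma/64 .
\]

Since $|b'_\omega-b_\omega|^2\le2\gamma^2$, the divergence \eqref{eq:chi} for one observation of the changed environment is at most $\rho\gamma^2$. Under $M_0$, the density $dM_\omega/dM_0$ is an average of $k$ independent likelihood ratios. Hence
\[
\chi^2(M_\omega,M_0)\le\frac{e^{m\rho\gamma^2}-1}{k}\le\frac14 .
\]
So each $M_\omega$ is within total variation $1/4$ of $M_0$, and $M_+$ is within $1/2$ of $M_-$. The two-point bound and \eqref{eq:red} give the lower bound $\rho\gamma/512\ge c\sqrt{\rho(\log K)/m}$ for at least one configuration. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}\label{app:ties}
In environment~1, let $X$ lie in the first leaf and let $Y$ be uniform on $\{\pm1/2\}$. In environment~2, let $X$ fall into each other leaf with probability $1/(T-1)$, and let $Y$ be independent of $X$ and uniform on $\{\pm1/4\}$. Then $v=1/4$.

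Let $\bar Y$ be the sample mean in environment~1, so that $z:=\min\hat R_1=1/4-\bar Y^2$. For $t\ge2$, let $b_t:=\hat P_2(Y\mathbf 1_{\mathcal X_t})$, and let $b:=\sum_{t\ge2}|b_t|\le1/4$. We claim that some empirical minimizer has excess risk at least $b/2-\bar Y^2$.

This is trivial if $\bar Y^2>1/8$. Otherwise, $\alpha:=b+\sqrt{b^2+z-1/16}$ lies in $[1/4,3/4]$. Set $\theta_1=\bar Y$ and $\theta_t=\alpha\operatorname{sign}(b_t)$ for $t\ge2$, with $\operatorname{sign}(0)=1$. Then $\hat R_1(h_\theta)=z$ and $\hat R_2(h_\theta)=1/16+\alpha^2-2\alpha b=z$, so $h_\theta$ is an empirical minimizer. The claim follows from
\[
R_2(h_\theta)=1/16+\alpha^2=z+2\alpha b\ge1/4-\bar Y^2+b/2 .
\]

Finally, $W:=4mb_t$ has $\E W^2=\nu:=m/(T-1)\ge1$ and $\E W^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\sqrt\nu/2$. Thus $\E b\ge\frac18\sqrt{(T-1)/m}$, while $\E\bar Y^2=1/(4m)$. \qed

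\subsection{Proof of Theorem~\ref{thm:forest}}\label{app:forest}
Since $\bar R$ is convex, it suffices to treat one tree $\hat h$, with partition $\Lc$ and $A:=A(\Lc)$. The last assertion of the theorem follows from Lemma~\ref{lem:dual}. That lemma, applied to $\HL$ and the risks $\bar R_e$, also gives $q\in\Delta_K$ such that
\begin{equation}\label{eq:approx}
\min_{\HL}\bar R=\min_{\HL}\sum_eq_e\bar R_e=\sum_eq_e\bar R_e(f_q)+\min_{h\in\HL}\|h-f_q\|_q^2\le\bar v+A .
\end{equation}
Here we used that $f_q$ minimizes $\sum_eq_e\bar R_e$ over all measurable functions.

\paragraph{Proof of (i).}
Condition on $\Lc$ and take $\F=\HL$. For the MSE and the negative reward, $R_e=\bar R_e$. For the regret, $\bar R_e-R_e=\min_{h\in\HL}\|h-f^e\|_e^2\in[0,A]$. With \eqref{eq:approx}, this gives
\[
v\le\bar v+A,\qquad\rho\le\bar\rho+A,\qquad\bar R(\hat h)-\bar v\le R(\hat h)-v+2A .
\]
Apply Theorem~\ref{thm:upper} with $D=2T$ and use $\sqrt{A\log(2K)/m}\le A+\log(2K)/m$.

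\paragraph{Proof of (ii).}
Let $\lambda:=\log(8K/\delta)$ and $H:=\lambda+T\log(12pm^2)$. As in Appendix~\ref{app:upper}, we may assume that $m\ge8\lambda$ and, at a cost of $\delta/8$ in probability, that all $\hat P_e$ are admissible.

Fix $e$. We first show that, with probability at least $1-3e^{-\lambda}$, every axis-parallel tree $h$ with at most $T$ leaves and values in $[-1,1]$ satisfies
\begin{equation}\label{eq:trees}
|Z_e(h,g)|\le C\bigl(\|h-g\|_e\sqrt{H/m}+H/m\bigr)\qquad\text{for }g\in\{\bar f,f^e\}.
\end{equation}
For each coordinate, form a grid from $-\infty$ and the quantiles of that coordinate under $P_e^X$ at levels $1/m,\dots,(m-1)/m$. Each open interval between consecutive grid points, and the one above the last, has mass at most $1/m$. Round each threshold of $h$ down to the grid, and each leaf value to the nearest multiple of $1/m$. The resulting tree $h'$ has one of at most $4^T(pm)^T(3m)^T=(12pm^2)^T$ descriptions.

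Each split of $h'$ determines a slab, on which its coordinate lies in the open interval just above its threshold. Let $U$ be the union of these slabs. Points outside $U$ follow the same path in both trees. So $|h-h'|\le1/m+2\cdot\mathbf 1_U$, where $P_e^X(U)\le T/m$.

For every description, apply Lemma~\ref{lem:conc}(i) with $s=H$ to $\mathbf 1_U$ and to the two functions $\ell_{h'}-\ell_g$. The total failure probability is at most $3e^{-\lambda}$. We obtain \eqref{eq:trees} for $h'$, as well as $\hat P_e\mathbf 1_U\le CH/m$. Hence $|Z_e(h,h')|\le CH/m$ and $\|h-h'\|_e\le C\sqrt{T/m}$, which gives \eqref{eq:trees} for $h$.

Now let $\psi_e$ be $0$, $y^2$ or $\ell_{f^e}$ for the MSE, the negative reward or the regret, respectively. For $h\in\HL$,
\[
\hat R_e(h)-\bar R_e(h)=Z_e(h,\bar f)+(\hat P_e-P_e)(\ell_{\bar f}-\psi_e)+(\hat P_e\psi_e-\hat c_e).
\]
We bound the three terms in absolute value.

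For the first, overlap and Lemma~\ref{lem:dual} give $\|h-\bar f\|_e^2\le\kappa\|h-\bar f\|_{\bar q}^2\le\kappa(\bar R(h)-\bar v)$. By \eqref{eq:trees} and $\kappa\ge1$, this term is at most $\frac12(\bar R(h)-\bar v)+C\kappa H/m$.

For the second, $P_e(\ell_{\bar f}-\psi_e)^2\le16\bar\rho$. By Lemma~\ref{lem:conc}(i), it is at most $C(\sqrt{\bar\rho\lambda/m}+\lambda/m)$, except with probability $e^{-\lambda}$.

The third vanishes unless the risk is the regret. In that case, \eqref{eq:trees} shows that
\[
-CH/m\le\hat L_e(h)-\hat L_e(f^e)\le2\|h-f^e\|_e^2+CH/m .
\]
Minimizing over $h\in\HL$ bounds the third term by $2A+CH/m$.

After a union bound over $e$, with probability at least $1-\delta$, all $h\in\HL$ satisfy
\[
|\hat R(h)-\bar R(h)|\le\tfrac12(\bar R(h)-\bar v)+\xi,\qquad\xi:=C\bigl(A+\kappa H/m+\sqrt{\bar\rho\lambda/m}\bigr).
\]
Comparing $\hat h$ with a minimizer in \eqref{eq:approx} gives $\bar R(\hat h)-\bar v\le3A+4\xi$. Integrating the resulting tail bound for $\bar R(\hat h)-\bar v-CA$ proves (ii). \qed

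\subsection{Proof of Corollary~\ref{cor:holder}}\label{app:holder}
Let $k:=\lfloor m^{1/(2\beta+p)}\rfloor$. The regular grid with $T=k^p$ cells has $A\le4k^{-2\beta}$. Since $\bar\rho\le1$ and $\log K\le m$, Theorem~\ref{thm:forest}(i) gives the upper bound.

For the lower bound, use the instances of Appendix~\ref{app:lower} with $\rho=1$, so that $x_0$ is not needed. On these instances, the risks computed there coincide with the unrestricted risks. Part~(i) of that proof requires only $d\le m$. Take $d=k^p$ and let the $x_j$ be the cell centers, which are at least $1/k$ apart. The values of each $f^e$ differ by at most $2\alpha=\frac12\sqrt{k^p/m}\le k^{-\beta}$. In part~(ii), take three points at mutual distance at least $1/2$; there the values differ by at most $1\le2\cdot2^{-\beta}$.

In both cases each $f^e$ satisfies the H\"older condition on the support, and $x\mapsto\min_j\{f^e(x_j)+2\|x-x_j\|_\infty^\beta\}$ extends it to the cube with the same constant. The condition passes to $f_q=\sum_eq_ef^e$. The two parts give the lower bounds $k^p/(128m)\ge2^{-p-7}m^{-2\beta/(2\beta+p)}$ and $c\sqrt{(\log K)/m}$. \qed

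\end{document}
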